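# Which Substructures Does a Trained Graph Diffusion Model Generate? A Sharp Bandwidth Threshold for Planted Motifs

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph diffusion models often fail to reproduce the subgraph counts of their training data. Existing theory gives conditions under which a backbone can express the score, but does not say what is generated when it cannot. We answer this question for datasets in which a motif from a fixed finite family is placed at random among $n$ nodes. We consider all backbones with clipped outputs that pool at most $B$ bits per node from the edges. This class includes finite-precision message-passing networks and graph transformers. A motif of maximum subgraph density $\rho$ has threshold $n^{1-1/\rho}$. Suppose that $B$ is at least polylogarithmic, exceeds at least one threshold, and differs from every threshold by at least a polylogarithmic factor. For continuous-time edge-flip diffusion, we prove that **every near-minimizer of the population loss generates the data distribution conditioned on the motif's threshold being below $B$**, up to vanishing total variation. For Gaussian diffusion the same law holds for almost all budgets of order $n^b$, for non-threshold $b\in(0,1)$, if the omitted motifs are connected with diameter below $1/b$. The proofs use no hardness conjecture and no Lipschitz assumption.

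## 1 Introduction

Diffusion models generate graphs by learning to reverse a noise process. Their usefulness depends on whether they preserve substructures such as rings and fused rings. Wang et al. (2025) tested this by comparing subgraph count distributions, and found large errors on simple patterns. They expanded the Gaussian score in graph polynomials and showed that a backbone able to express the polynomials of the training subgraphs can express the score.

That analysis leaves the failure itself unexplained. Wang et al. note that they do not settle whether weaker backbones suffice, and that their theory does not cover discrete diffusion. A lower bound on the score error would not close the gap, because an inaccurate score can still give correct samples (Montanari & Vu, 2025). A sampler may also visit inputs on which the loss does not constrain the network. One has to determine the distribution that the *trained* model produces.

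We do so for datasets of planted motifs. The relevant resource is the backbone's *bandwidth* $B$, roughly depth times width times precision. The relevant property of a motif is its maximum subgraph density $\rho$. The true reverse process decides whether a motif is present when the noisy graph has average degree about $n^{1-1/\rho}$. A backbone cannot locate any motif until that degree has fallen to about $B$. If the decision was due earlier, the sampler misses it. The trained denoiser later observes, correctly, that the motif is absent, and completes the sample as one of the sparser training graphs.

Our results concern continuous-time samplers, clipped outputs and near-minimizers of the population loss. Our contributions are:

- **The generated distribution.** Under edge-flip noise, motifs with threshold above $B$ are erased and the others keep their relative frequencies (Theorem 4.1). The threshold is sharp up to polylogarithmic factors. We require $B$ to be at least polylogarithmic and some motif to have threshold below $B$.
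- **Ordinary message passing.** Under the same noise, consider narrow message-passing networks of at least polylogarithmic size, trained on a mixture of trees and connected multi-ring motifs. With high probability they generate only the trees (Theorem 4.3).
- **Gaussian diffusion.** The same law holds for almost all budgets of order $n^b$, away from threshold exponents, if the erased motifs are connected with diameter below $1/b$ (Theorem 4.4).
- **A separation between backbones.** Under edge-flip noise, pair networks with node indices and polylogarithmically many channels learn all motifs of treewidth two (Proposition 4.5). These include two fused rings, which require polynomial bandwidth.

## 2 Preliminary

Let $\mathcal E$ be the set of unordered pairs in $[n]$. We identify a graph on $[n]$ with its edge set and with a vector in $\{0,1\}^{\mathcal E}$. A *motif* is a graph $G$ without isolated nodes, possibly empty. It has $v(G)$ nodes and $|G|$ edges. Its density and threshold are
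$$\rho(G)=\max_{\emptyset\ne F\subseteq G}\frac{|F|}{v(F)},\qquad B_G=n^{1-1/\rho(G)},$$
with $\rho(\emptyset)=B_\emptyset=0$.

A *dataset* is a probability distribution $\nu$ supported on a finite set of motifs, each with at most $k\ge2$ nodes and at most $k$ edges. We draw $G\sim\nu$, let $A$ be a uniformly random copy of $G$ on $[n]$, and write $\mu$ for the law of $A$. A *denoiser* maps a noisy graph $Y$ into
$$\mathcal K=\Big\{f\in[0,1]^{\mathcal E}:\ \sum_e f_e\le k\Big\}.$$
This is what we mean by clipped outputs. The set $\mathcal K$ contains every clean graph, and hence the posterior mean $f^*(Y)=\mathbb E[A\mid Y]$.

The dataset is fixed and $n\to\infty$. Constants in $O(\cdot)$ and $\lesssim$ depend only on $\nu$, $k$ and, where it appears, $b$. Total variation distance is denoted by $\mathrm{TV}$.

## 3 Analyzing Backbones' Capacity to Detect Substructures

### 3.1 Bandwidth as a Measure of Backbone Size

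A denoiser has *bandwidth $B$* if it has the form
$$z_i=\bigoplus_{e\in\mathcal E}\psi_i(e,Y_e,z_1,\dots,z_{i-1}),\qquad f_e(Y)=\omega(e,Y_e,z_1,\dots,z_R).$$
The $i$-th sum is taken in a finite commutative monoid $\mathsf M_i$, and $\sum_i\log_2|\mathsf M_i|\le nB$. The functions $\psi_i$ and $\omega$ are arbitrary measurable maps. We write $\mathcal F_B$ for this class. It contains the following constructions.

- **Message passing.** Node $v$ starts with its index as its state $h_v$. In each layer it appends $\sum_{u\ne v}\psi(h_u,h_v,Y_{uv})$, a sum of integer vectors modulo fixed powers of two. The output at $uv$ is a function of $(h_u,h_v,Y_{uv})$. Let $\mathcal M_B$ be the class of such denoisers in which each node receives at most $B$ bits in total. The $n$ sums of a layer form one pooled feature, so $\mathcal M_B\subseteq\mathcal F_B$.
- **Graph transformers.** Fixed-point softmax attention consists of a maximum followed by two sums. Edge states updated from their own history, their endpoints and global features are functions of $(e,Y_e,z)$. Depth $L$, width $W$ and precision $\beta$ therefore give $B=O(LW(\beta+\log n))$.
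- **Lists.** Sets of at most $r$ pairs, with an absorbing overflow symbol, form a monoid under union. Listing up to $r$ pairs costs $O(r\log n)$ of the $nB$ bits.

### 3.2 Detecting a Motif under Noise

Suppose that, given $A$, the entries $Y_e$ are independent, with law $Q$ for $e\in A$ and law $P$ otherwise. Assume $Q\le\kappa P$. Let $N=P^{\otimes\mathcal E}$ be pure noise, and let $\Gamma(f)=\mathbb E\langle f(Y),A\rangle$. In the next two lemmas, $A$ is a uniform copy of one motif $G$.

**Lemma 3.1.** If $B\ge1$ and $f\in\mathcal F_B$, then $\Gamma(f)\lesssim\sqrt{\kappa B/n}$.

**Lemma 3.2.** Suppose $\kappa B_G/n\le\theta\le1$. Then every denoiser satisfies $\Gamma(f)\lesssim\sqrt\theta$, and every bounded function $h$ satisfies
$$\mathbb E\,\big|\mathbb E[h(Y)\mid A]-\mathbb E_Nh\big|\lesssim\sqrt\theta\,\sup|h|.$$
In particular, $\mathrm{TV}(\mathrm{Law}(Y),N)\lesssim\sqrt\theta$.

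For edge flips with probability $p$, take $\kappa=1/p$. No denoiser can locate $G$ while $np\gg B_G$, and no denoiser of bandwidth $B$ can locate it while $np\gg B$. Lemma 3.1 adapts the communication argument of Rashtchian et al. (2021), and Lemma 3.2 is a standard second-moment bound. Both are proved in Appendix A.

## 4 What Does a Trained Graph Diffusion Model Generate?

### 4.1 Graph Diffusion Models

**Edge flips.** The forward process flips pairs independently. We index it by the log-odds $\lambda$, so that $Y_\lambda$ is $A$ with each entry flipped with probability $p_\lambda=1/(1+e^\lambda)$. Given $A$, the time reversal runs in increasing $\lambda$ and flips pair $e$ at rate $a_\lambda+|A_e-Y_e|$, where $a_\lambda=1/(e^{2\lambda}-1)$.

The sampler replaces $A$ in this rate by a denoiser $f_\lambda(Y)$. It starts from the uniform graph at $\lambda_0=n^{-3}$ and stops at the level $\lambda_1$ where $p_{\lambda_1}=\pi\in[n^{-3},1/4]$. Its target $\mu_\pi$ is the law of $Y_{\lambda_1}$, a motif in a random background of density $\pi$. The choice $\pi=n^{-3}$ gives $\mathrm{TV}(\mu_\pi,\mu)\le1/n$.

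The loss is the usual variational objective (Campbell et al., 2022; Lou et al., 2024). With $\varphi(u,u')=u'-u+u\log(u/u')$, it is
$$\mathcal L_\lambda(f)=\mathbb E\,\Phi(A,f(Y_\lambda)),\qquad \Phi(x,f)=\sum_e\varphi\big(a_\lambda+|x_e-Y_e|,\ a_\lambda+|f_e-Y_e|\big).$$

**Gaussian noise.** Here $Y_t=tA+W_t$, where $W$ is standard Brownian motion on $\mathbb R^{\mathcal E}$. This is the process studied by Wang et al., rescaled and indexed by signal-to-noise ratio. The sampler solves $dY=f_t(Y)\,dt+dW$ from $Y_0=0$ until $T=24\log n$, and thresholds $Y_T/T$ at $1/2$. The loss is $\mathcal L_t(f)=\frac12\mathbb E\|f(Y_t)-A\|^2$.

**Training.** A *model in a class $\mathcal F$* chooses, measurably, one denoiser from $\mathcal F$ for each noise level. Its loss $\mathcal L$ is the integral over levels. It is *$\varepsilon$-trained* if its loss is within $\varepsilon$ of the infimum over models in $\mathcal F$.

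Any failure theorem must use training. A constant denoiser $f\equiv x$ has bandwidth zero and generates $x$, plus any background, whatever motif $x$ is.

### 4.2 Generated Distribution under Edge Flips

Once the motifs are divided into *light* and *heavy*, a superscript $\mathrm L$ denotes conditioning on the motif being light.

**Theorem 4.1.** Let $\ell=(\log n)^{120k}$, $B\ge\ell$ and $n\pi\le B/\ell$. Suppose that each motif is either

- *light*, meaning $B\ge\ell B_G$, or
- *heavy*, meaning $B\le B_G/\ell$,

and that at least one is light. Then the output law $\hat\mu$ of every $(1/\ell)$-trained edge-flip model in $\mathcal F_B$ satisfies
$$\mathrm{TV}(\hat\mu,\mu_\pi^{\mathrm L})=O(1/\log n).$$
The same holds for the class of permutation-equivariant members of $\mathcal F_B$.

The theorem has three consequences.

- **Heavy motifs are erased.** Their total probability tends to zero even if they make up 99% of the data.
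- **Light motifs are reproduced.** They keep their relative frequencies. If all motifs are light, the model is asymptotically correct.
- **Small backbones keep at most one ring per component.** If every component of $G$ has at most one cycle, then $B_G\le1$. Otherwise $B_G\ge n^{1/k}$. This describes the light motifs throughout the range $\ell\le B\le n^{1/k}/\ell$.

In the metric of Wang et al., we obtain the following transition.

**Corollary 4.2.** Let $\rho(H)>1$. Let the dataset be $H$ with probability $\alpha\in(0,1)$ and a fixed forest otherwise. Take $\pi=n^{-3}$, $B\ge\ell$, and any $(1/\ell)$-trained edge-flip model in $\mathcal F_B$. The TV distance between the training and generated distributions of the count of $H$ tends to $\alpha$ if $B\le B_H/\ell$, and to $0$ if $B\ge\ell B_H$.

Table 1 lists the thresholds of their thirteen patterns.

*Table 1. Motif thresholds. The name c$i$c$j$ denotes an $i$-cycle and a $j$-cycle sharing an edge.*

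| Motif | paths l5–l7 | cycles c3–c8 | c3c4 | c5c5 | c5c6 | c6c6 |
|---|---|---|---|---|---|---|
| $\rho(G)$ | $<1$ | $1$ | $6/5$ | $9/8$ | $10/9$ | $11/10$ |
| $B_G$ | $<1$ | $1$ | $n^{1/6}$ | $n^{1/9}$ | $n^{1/10}$ | $n^{1/11}$ |

A statement about minimizers does not automatically pass to a subclass, so ordinary message passing needs its own theorem.

**Theorem 4.3.** Suppose that every motif is a tree or a connected graph with more edges than nodes, and that at least one is a tree. Let $\pi=n^{-3}$. There are $C,c>0$ such that, for $\log^Cn\le B\le n^c$, every $B^{-C}$-trained edge-flip model in $\mathcal M_B$ generates a law within $O(1/\log n)$ in TV of $\mu$ conditioned on the motif being a tree.

Appendix B proves both theorems by following the sampler through three phases.

1. While $np\gg B$, near-optimality forces the sampler to follow pure noise.
2. In an intermediate window, we do not know the optimal denoiser. We show that, up to a small error, the sampler's law has density at most $M$ with respect to pure noise, where $M$ is controlled by the length of the window.
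3. After the window, the class contains a nearly Bayes-optimal denoiser. The trained model is then accurate enough to absorb the factor $M$.

### 4.3 Generated Distribution under Gaussian Noise

**Theorem 4.4.** Fix $b\in(0,1)$ such that $(1-b)\rho(G)\ne1$ for every motif. Call $G$ light if $(1-b)\rho(G)<1$, and heavy otherwise. Suppose that some motif is light and that every heavy motif is connected with diameter less than $1/b$. Then there is $c>0$ such that, for all but an $O(n^{-c})$ fraction of the integers $B\in[n^b,2n^b]$, every $\varepsilon$-trained Gaussian model in $\mathcal F_B$ satisfies
$$\mathrm{TV}(\hat\mu,\mu^{\mathrm L})\lesssim\sqrt{\varepsilon+1/\log n}.$$

The diameter condition always holds for Table 1. A fused ring there with $v$ nodes has diameter at most $v/2$, and is heavy only if $1/b>v+1$.

Appendix C treats the window differently. A confident prediction can be checked by exploring its neighborhood, at negligible extra bandwidth. For almost every $B$, this extra bandwidth barely lowers the optimal loss. A trained model must therefore already make almost no false predictions.

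### 4.4 Graph Diffusion Models with Higher-Order Backbones

A *pair network*, modeled on PPGN (Maron et al., 2019), stores channels that are $n\times n$ matrices. Its input at $(u,v)$ is $(u,v,Y_{uv})$. A layer applies an arbitrary function to the channels at $(u,v)$ and $(v,u)$, or multiplies pairs of channels as matrices.

**Proposition 4.5.** Suppose that all motifs have treewidth at most two. Consider pair networks with $C$ layers, $C\log^8n$ channels and $C\log n$-bit numbers, for a sufficiently large constant $C$. Every $\varepsilon$-trained edge-flip model in this class satisfies $\mathrm{TV}(\hat\mu,\mu_\pi)\lesssim\sqrt{\varepsilon+1/\log n}$.

The proof in Appendix D uses color coding. On a mixture of paths and c6c6, trained pair networks of polylogarithmic width generate both motifs. Trained models of bandwidth $n^{0.09}$ generate only the paths, with high probability.

## 5 Related Work

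### 5.1 Diffusion Models with Restricted Denoisers

Graph diffusion has been developed with Gaussian noise (Niu et al., 2020; Jo et al., 2022) and discrete noise (Haefeli et al., 2022; Vignac et al., 2023). Jamadandi et al. (2026) show that several fixed GNN denoisers give nearly constant predictions on large featureless Erdős–Rényi inputs. Their theorem concerns a denoiser call, and does not identify the law generated by a loss minimizer. Levine and Weiss (2026) study how other restrictions, such as polynomial denoisers, shape the generated distribution.

The closest work is Montanari and Vu (2025). Assuming an information–computation gap, they show that some near-optimal polynomial-time drifts sample incorrectly. They prove the same for all sufficiently Lipschitz near-optimal drifts that also act optimally on pure noise. The picture of a sampler stranded on a pure-noise trajectory, and the use of optimality on such inputs, come from their work. They leave open whether non-Lipschitz near-optimizers can succeed. For bandwidth-limited backbones and planted motifs, our results need neither a conjecture nor a regularity assumption. They also identify the whole output law and the resource threshold.

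### 5.2 Expressivity of Graph Neural Networks

Wang et al. (2025) build on the polynomial view of expressivity of Puny et al. (2023). Communication complexity gives worst-case size lower bounds for GNNs and transformers on decision problems (Loukas, 2020; Sanford et al., 2023).

For planted cliques, Rashtchian et al. (2021) pack edge-disjoint copies and give each player one edge of each copy. They then apply the information methods of Bar-Yossef et al. (2004) and Braverman et al. (2016). Lemma 3.1 follows this scheme, tracking the noise level and allowing edgewise outputs. Proposition 4.5 uses color coding (Alon et al., 1995) in its balanced form (Alon & Gutner, 2010). Our main contribution is the passage from these detection bounds to the law of the trained sampler.

## 6 Conclusion

For the planted-motif datasets and models studied here, training a bandwidth-limited backbone conditions the data distribution on a density constraint. The model reproduces motifs with $n^{1-1/\rho}$ below its bandwidth and erases the others. This gives a proved mechanism by which a weak backbone distorts substructure counts, and a setting in which a higher-order backbone provably repairs them.

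## 7 Limitation

The results are asymptotic and use population losses and exact continuous-time sampling. Motifs have bounded size, and we do not determine the output when all of them are heavy. We therefore do not claim to predict the numerical results of Wang et al.

The class $\mathcal F_B$ allows unlimited computation on pooled features. Ordinary message passing may need more than $B_G$ bits per node to succeed. Precomputed cycle counts, adjacency powers and sparse marginal noise are outside the analysis. For Gaussian noise, we have not removed the diameter condition or the exceptional budgets.

## Impact Statement

This work is theoretical. It shows that a well-trained generator can omit whole classes of structures while producing plausible samples, which matters when generated graphs are used in place of real data.

## Appendix A. Detection Bounds

Both lemmas are trivial for the empty motif, so assume $m=|G|\ge1$. For $x\subseteq\mathcal E$, let $P_x$ be the law of $Y$ given $A=x$. Write $P_e=P_{\{e\}}$.

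### A.1 Proof of Lemma 3.1

**Packing.** Take a maximal family of edge-disjoint copies of $G$, and let $J$ be its size. A uniform copy meets their union with probability at most $Jm^2/\binom n2$. Maximality therefore gives $J\ge\binom n2/m^2$. After a uniform permutation of the nodes, a uniform member of the family is a uniform copy. It thus suffices to prove the bound when $A$ is uniform on an arbitrary fixed family of this size.

**Protocol.** Divide $\mathcal E$ among $m$ players so that each holds exactly one edge of each member. For each pooled feature in turn, every player announces the sum over its own pairs. The transcript $\tau$ determines $z$ and takes at most $2^{mnB}$ values. Each event $\{\tau=\tau_0\}$ is a product of events, one for each player.

**One planted edge.** Let $I_e$ be the mutual information between $Y_e$ and $\tau$ under $N$. The entries are independent, so $\sum_eI_e\le mnB$. Put
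$$r_e(\tau)=\frac{P_e(\tau)}{N(\tau)},\qquad \delta_e=\mathbb E_N(1-r_e)_+.$$
Thus $\delta_e$ is the TV distance between the laws of $\tau$ under $P_e$ and $N$. Convexity, Pinsker's inequality and $Q\le\kappa P$ give
$$\delta_e^2\le\frac12\int \mathrm{KL}\big(N(\tau\in\cdot\mid Y_e=y)\,\|\,N(\tau\in\cdot)\big)\,Q(dy)\le\frac{\kappa I_e}2.$$

**One planted copy.** Let $x$ belong to the family and let $e\in x$. By the product property, the law of $(\tau,Y_e)$ under $P_x$ has density $\prod_{e'\in x\setminus\{e\}}r_{e'}(\tau)$ with respect to its law under $P_e$. Since $(1-\prod r_{e'})_+\le\sum(1-r_{e'})_+$, the TV distance between these two laws is
$$\mathbb E_{P_e}\Big(1-\prod_{e'\ne e}r_{e'}\Big)_+\le\delta_e+\mathbb E_N\Big(1-\prod_{e'\ne e}r_{e'}\Big)_+\le\sum_{e'\in x}\delta_{e'}.$$
The output $f_e\in[0,1]$ is a function of $(\tau,Y_e)$, so
$$\mathbb E_{P_x}f_e\le\kappa\,\mathbb E_Nf_e+\sum_{e'\in x}\delta_{e'}.$$
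Sum over $e\in x$ and average over the family. Edge-disjointness and Cauchy–Schwarz give
$$\Gamma(f)\le\frac{\kappa k}J+m^2\sqrt{\frac{\kappa nB}{2J}}.$$
This proves the lemma when $\kappa B\le n$. Otherwise, use $\Gamma(f)\le k$. ∎

### A.2 Proof of Lemma 3.2

Let $\Lambda_x=dP_x/dN$ and $\chi=\mathbb E_P(dQ/dP)^2\in[1,\kappa]$. Then $\mathbb E_N\Lambda_x\Lambda_{x'}=\chi^{|x\cap x'|}$.

Let $x,x'$ be independent uniform copies of $G$. A given nonempty edge set $F\subseteq x$ lies in $x'$ with probability $O(n^{-v(F)})$. The hypothesis says $\kappa\le\theta n^{1/\rho(G)}$, so $\kappa^{|F|}n^{-v(F)}\le\theta$. Hence
$$\mathbb E_{x,x'}\big[\chi^{|x\cap x'|}\mathbf 1\{x\cap x'\ne\emptyset\}\big]\lesssim\theta.$$
Since $\|f\|^2\le k$, Cauchy–Schwarz gives
$$\Gamma(f)=\mathbb E_N\langle f,\mathbb E_x[\Lambda_xx]\rangle\le\Big(k\,\mathbb E_{x,x'}\big[|x\cap x'|\,\chi^{|x\cap x'|}\big]\Big)^{1/2}\lesssim\sqrt\theta.$$
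For the second claim, let $s_x$ be the sign of $\mathbb E_{P_x}h-\mathbb E_Nh$. The quantity to bound is
$$\mathbb E_N\big[h\,\mathbb E_xs_x(\Lambda_x-1)\big]\le\sup|h|\,\big(\mathbb E_{x,x'}[\chi^{|x\cap x'|}-1]\big)^{1/2}\lesssim\sqrt\theta\sup|h|.\qquad∎$$

### A.3 Mixtures

Let $w>0$ be the probability of a light motif. At any noise level, write the law of $Y$ as $q=wq^{\mathrm L}+(1-w)q^{\mathrm H}$. Then
$$\mathbb E_{q^{\mathrm L}}\Pr(\text{heavy}\mid Y)=\frac1w\int\frac{wq^{\mathrm L}\,(1-w)q^{\mathrm H}}q\le\frac{1-\mathrm{TV}(q^{\mathrm L},q^{\mathrm H})}w.\tag{1}$$
If there are no heavy motifs, the left side is zero and statements about $q^{\mathrm H}$ below are omitted.

## Appendix B. Edge-Flip Diffusion

### B.1 Loss Identities

We use the standard change-of-measure formula for finite Markov chains. Consider two chains with the same initial law and positive bounded flip rates $u_e$ and $u'_e$. The path density of the first with respect to the second is
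$$\prod_{\text{jumps}}\frac{u_e}{u'_e}\cdot\exp\Big(\int\sum_e(u'_e-u_e)\,d\lambda\Big).\tag{2}$$
Their KL divergence is $\int\mathbb E\sum_e\varphi(u_e,u_e')\,d\lambda$, with the expectation under the first chain.

The true reverse chain is the sampler with denoiser $f^*$. Since $\varphi$ is a Bregman divergence and $|x_e-Y_e|$ is affine in $x_e\in[0,1]$,
$$\mathcal L_\lambda(f)-\mathcal L_\lambda(f^*)=\mathbb E\,\Phi(f^*,f).\tag{3}$$
Thus excess loss on an interval equals the KL divergence from the true reverse path to the sampler's path, when both start from the true marginal. At $\lambda_0$, both the true marginal and pure noise are within $1/n$ of uniform. The sampler with denoiser $0$, started from pure noise, has marginals $N_\lambda=G(n,p_\lambda)$.

Write $a=a_\lambda$ and $p=p_\lambda$. We have $\log(1+1/a)=2\lambda$, $a\ge p^2$ and $\lambda\le3\log n$. From $\varphi(u,u')\le(u-u')\log(u/u')$ we obtain
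$$0\le\Phi(x,f)\le2\lambda\|x-f\|_1\le4k\lambda\qquad(x,f\in\mathcal K).\tag{4}$$
Direct substitution gives the following identity, which holds pair by pair:
$$\Phi(A,f)-\Phi(A,0)=\Phi(0,f)-\sum_{e\in A}\gamma_e,\qquad
\gamma_e=\begin{cases}\log\frac{a+1}{a+1-f_e},&Y_e=1,\\[2pt] \log(1+f_e/a),&Y_e=0.\end{cases}\tag{5}$$
If $Y_e=1$, convexity gives $\gamma_e\le2\lambda f_e$. If $Y_e=0$, then $\gamma_e\le\min(2\lambda,f_e/p^2)$. The second case has probability $p$ for each $e\in A$. Therefore
$$\mathbb E\sum_{e\in A}\gamma_e\le2\lambda\Gamma(f)+\min\big(2k\lambda p,\ \Gamma(f)/p^2\big).$$
Using $\min(x,y)\le x^{2/3}y^{1/3}$ and $\Gamma(f)\le k$, we conclude that
$$\mathcal L_\lambda(f)-\mathcal L_\lambda(0)\ge\mathbb E\,\Phi(0,f)-O\big(\Gamma(f)^{1/3}\log n\big).\tag{6}$$

### B.2 Following the Sampler

**Proposition B.1.** Let $1\le d\le B\le n^{1-1/k}$, $0<\theta<1$ and $n\pi\le\theta d$. Suppose that each motif is light ($B_G\le\theta d$) or heavy ($B_G\ge d/\theta$), and that at least one is light. Let $\mathcal F\subseteq\mathcal F_B$ satisfy:

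1. It contains $0$ and is closed under $f\mapsto\tilde f$, where $\tilde f_e=f_eY_e$.
2. For $np_\lambda\le d$, it contains a measurable family $g_\lambda$ with $\mathcal L_\lambda(g_\lambda)\le\mathcal L_\lambda(f^*)+n^{-1/2}$.

Put $M=(2B\log^{24}n/d)^k$ and $\zeta=\varepsilon+\theta+n^{-1/(2k)}$. Every $\varepsilon$-trained model in $\mathcal F$ satisfies
$$\mathrm{TV}(\hat\mu,\mu_\pi^{\mathrm L})\lesssim1/\log n+M\zeta^{1/4}\log n.$$

*Proof.* We may assume $\zeta\le1$. Define $\lambda'<\lambda''$ by $np_{\lambda'}=B\log^{24}n$ and $np_{\lambda''}=d$. For large $n$ both lie in $[\lambda_0,\lambda_1]$, and $p_{\lambda'}\le\zeta$.

We use two facts. First, replacing the trained model $f$ on an interval by another model in $\mathcal F$ lowers the loss by at most $\varepsilon$. Second, for $\lambda\le\lambda''$, Lemma 3.2 gives $\mathrm{TV}(q_\lambda^{\mathrm L},N_\lambda)\lesssim\sqrt\theta$. Hence any function $0\le U\le4k\lambda$ satisfies
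$$\mathbb E_{N_\lambda}U\le w^{-1}\mathbb E_{q_\lambda}U+O(\sqrt\theta\log n).\tag{7}$$

**Step 1: before the window.** For $\lambda\le\lambda'$, Lemma 3.1 gives $\Gamma(f)\lesssim\log^{-12}n$. Compare $f$ with $0$, and apply (6) and (7):
$$\int_{\lambda_0}^{\lambda'}\mathbb E_{N_\lambda}\Phi(0,f)\,d\lambda\lesssim\varepsilon+\log^{-2}n+\sqrt\theta\log^2n.$$
The left side is the KL divergence from the pure-noise path to the sampler's path, both started from $N_{\lambda_0}$. By Pinsker's inequality, the sampler's law at $\lambda'$ is within $O(1/\log n+\zeta^{1/4}\log n)$ of $N_{\lambda'}$. At this cost, we restart it from $N_{\lambda'}$.

**Step 2: inside the window.** Restricting (5) to pairs with $Y_e=0$ gives
$$\mathcal L_\lambda(f)-\mathcal L_\lambda(\tilde f)\ge\mathbb E\,\Phi(\tilde f,f)-2k\lambda p_\lambda.$$
Near-optimality and (7) imply
$$\int_{\lambda'}^{\lambda''}\mathbb E_{N_\lambda}\Phi(\tilde f,f)\,d\lambda\lesssim\sqrt\zeta\log^2n.\tag{8}$$

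The chain driven by $\tilde f$ has rates $a+Y_e-f_eY_e$. These are at most the pure-noise rates $a+Y_e$, and the total deficit is at most $k$. By (2), its path density with respect to the pure-noise chain is at most
$$e^{k(\lambda''-\lambda')}\le(2p_{\lambda'}/p_{\lambda''})^k=M.$$
Its KL divergence to the chain driven by $f$ is therefore at most $M$ times the left side of (8). So, up to TV error $O(\sqrt M\zeta^{1/4}\log n)$, the sampler's law at $\lambda''$ is $hN_{\lambda''}$ for a probability density $0\le h\le M$.

**Step 3: after the window.** We omit the subscript $\lambda''$. Let $S$, $S^*$ and $S^{\mathrm L}$ be the transition kernels from $\lambda''$ to $\lambda_1$ of the sampler, the true reverse chain for $\mu$, and the true reverse chain for $\mu^{\mathrm L}$.

Comparison with $g_\lambda$ bounds the excess loss on this interval by $O(\zeta)$. By (3), Pinsker's inequality and $q\ge wq^{\mathrm L}$,
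$$\mathbb E_{y\sim q^{\mathrm L}}\mathrm{TV}(S(y),S^*(y))\lesssim\sqrt\zeta.$$
The kernel $S^*(y)$ is the posterior mixture of the light and heavy kernels. Hence $\mathrm{TV}(S^*(y),S^{\mathrm L}(y))\le\Pr(\text{heavy}\mid y)$.

Choose a densest subgraph $F$ of each heavy motif $G$. Under $N$, a copy of $F$ occurs with probability at most
$$n^{v(F)}(d/n)^{|F|}=(d/B_G)^{|F|}\le\theta.$$
The event that some chosen subgraph occurs thus has probability $O(\sqrt\theta)$ under $q^{\mathrm L}$. Under $q^{\mathrm H}$ it has probability at least $1-kd/n$. By (1), $\mathbb E_{q^{\mathrm L}}\Pr(\text{heavy}\mid Y)\lesssim\sqrt\zeta$. Together with $h\le M$ and $\mathrm{TV}(q^{\mathrm L},N)\lesssim\sqrt\theta$, these bounds give
$$\big\|(hN)S-(hq^{\mathrm L})S^{\mathrm L}\big\|_1\lesssim M\sqrt\zeta.\tag{9}$$

**Step 4: removing $h$.** For a test function $|u|\le1$, the integral of $u$ against $(hq^{\mathrm L})S^{\mathrm L}$ is $\mathbb E^{\mathrm L}[h(Y_{\lambda''})u(Y_{\lambda_1})]$.

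Given $A$, the pairs $(Y_{\lambda'',e},Y_{\lambda_1,e})$ are independent over $e$. Each has covariance at most $\pi$ in absolute value, and hence correlation at most $2\sqrt{n\pi/d}\le2\sqrt\theta$ in absolute value. Expanding $h$ and $u$ in the orthonormal product bases of the two marginals gives
$$\big|\mathrm{Cov}\big(h(Y_{\lambda''}),u(Y_{\lambda_1})\mid A\big)\big|\le2M\sqrt\theta.$$
Lemma 3.2 gives $\mathbb E^{\mathrm L}|\mathbb E[h\mid A]-1|\lesssim M\sqrt\theta$. The integral is therefore $\mathbb E^{\mathrm L}u(Y_{\lambda_1})+O(M\sqrt\theta)$, uniformly in $u$. Combining this with (9) and Steps 1 and 2 proves the proposition. ∎

### B.3 Proof of Theorem 4.1 and Corollary 4.2

Set $d=B/\log^2n$ and $\theta=\log^2n/\ell$. For $np_\lambda\le d$, let $g_\lambda$ list the edges of $Y$ if there are at most $2nd$, and then output $f^*(Y)$. On overflow it outputs $0$. This denoiser is equivariant and uses $O(nd\log n)\le nB$ bits. Overflow has probability $e^{-\Omega(n)}$, so (4) gives condition 2 of Proposition B.1. Condition 1 holds because masking changes only the readout and preserves equivariance.

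If some motif is heavy, then $B\le n^{1-1/k}$ and the proposition applies. Here $M=(2\log^{26}n)^k$ and $\zeta\lesssim(\log n)^{2-120k}$. The resulting error is $O(1/\log n)$.

If all motifs are light, extend $g$ by $g_\lambda=0$ for $np_\lambda>d$. At those levels, Lemma 3.2 and (6) applied to $f^*$ give $\mathcal L_\lambda(0)-\mathcal L_\lambda(f^*)\lesssim\theta^{1/6}\log n$. Thus $\mathcal L(f)-\mathcal L(f^*)\lesssim\log^{-2}n$. Equation (3) and Pinsker's inequality finish the proof.

For the corollary, the forest is light and contains no copy of $H$. Also, $\pi=n^{-3}$ changes the target by at most $1/n$. ∎

### B.4 Proof of Theorem 4.3

Take $d=1$ and $\theta=n^{-1/k}$. Trees have $B_G\le\theta$, and the other motifs have $B_G\ge1/\theta$. The class $\mathcal M_B$ satisfies condition 1.

For condition 2, let $p=p_\lambda\le1/n$ and define
$$g(Y)=\frac{\sum_{x\subseteq Y}\mu(x)p^{-|x|}\,x}{\sum_{x\subseteq Y}\mu(x)p^{-|x|}},$$
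with $g=0$ if the denominator vanishes. This is the posterior mean for the modified channel that never deletes an edge of $A$. It therefore minimizes $\mathbb E\,\Phi(A,\cdot)$ under that channel. The two joint laws of $(A,Y)$ differ by at most $kp$ in TV. By (4), the excess loss of $g$ under the true channel is at most $8k^2\lambda p$.

We now compute $g$ by message passing. Two layers check whether some degree exceeds $\log n$, in which case the output is $0$. This has probability $n^{-\omega(1)}$.

Otherwise, for $k$ rounds, nodes send their neighbors in $Y$ the connecting edge and all edges they know. Each node receives a multiset of at most $r=O(\log^{k+1}n)$ integer codes of pairs. By Newton's identities, its power sums of orders $0,\dots,r$ determine it. Sum aggregation therefore transmits it with $O(r^2\log n)$ bits.

The motifs are connected, so each node now knows every copy containing it. One more sum over all nodes gives the total number of copies of each motif. The readout can then evaluate $g_e$. The bandwidth is polylogarithmic, so condition 2 holds for large $C$.

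Finally, $M\le B^{2k}$ when $C\ge25$. Choosing $C$ large and $c$ small in terms of $k$ makes the bound of Proposition B.1 equal to $O(1/\log n)$. ∎

## Appendix C. Gaussian Diffusion

We prove Theorem 4.4. Put $\sigma=1-b$. Let $D$ be the largest diameter of a heavy motif, or $0$ if there is none. Since $bD<1$, we can fix $0<\eta<\min(b,\sigma)/3$ such that:

- $(\sigma+2\eta)\rho(G)<1$ for light $G$;
- $(\sigma-2\eta)\rho(G)>1$ for heavy $G$;
- $(b+3\eta)(D+1)<1+b$.

Let $t'=2(\sigma-\eta)\log n$ and $t''=2(\sigma+\eta)\log n$. Below, $c>0$ may change from line to line. Given a model $f$ in $\mathcal F_B$, we construct a competitor $g$ with slightly larger bandwidth.

**Truncation.** Here $P=\mathcal N(0,t)$, $Q=\mathcal N(t,t)$ and $dQ/dP=e^{y-t/2}$. Suppose $t\le2s\log n$ with $s\le1$. The Gaussian tail bound gives
$$Q\big(dQ/dP>n^{s+\eta/2}\big)\le n^{-\eta^2/16}.$$
Conditioning $Q$ on the complementary event changes the law of $(A,Y)$ by $O(n^{-c})$ and allows $\kappa=2n^{s+\eta/2}$. We apply Lemma 3.1 with $s=\sigma-\eta$ and Lemma 3.2 with $s=\sigma+\eta$. This gives
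$$\Gamma(f_t)\lesssim n^{-c}\quad(t\le t'),\tag{10}$$
$$\mathrm{TV}(q_t^{\mathrm L},N_t)\lesssim n^{-c},\qquad\mathbb E^{\mathrm L}\langle u(Y_t),A\rangle\lesssim n^{-c}\quad(t\le t'',\ u\text{ any denoiser}).\tag{11}$$

**Marked pairs.** For $t\ge t'$, call $e$ *marked* if $Y_e\ge(1-\eta/4)t$. An edge of $A$ is unmarked with probability at most $e^{-\eta^2t/32}\le n^{-c}$. Any other pair is marked with probability at most $e^{-(1-\eta/2)t/2}$. This is at most $n^{-\sigma+2\eta}$ for $t\ge t'$, and at most $n^{-\sigma-\eta/2}$ for $t\ge t''$.

Let $E_t$ be the event that the marked graph contains a heavy motif. A first-moment bound on densest subgraphs gives $N_t(E_t)\lesssim n^{-c}$. By (11),
$$q_t^{\mathrm L}(E_t)\lesssim n^{-c},\qquad1-q_t^{\mathrm H}(E_t)\lesssim n^{-c}\qquad(t'\le t\le t'').\tag{12}$$

**Before the window.** For $t<t'$, take $g_t=0$. By (10),
$$\mathcal L_t(f)-\mathcal L_t(g)\ge\frac w2\,\mathbb E^{\mathrm L}\|f_t\|^2-O(\log^{-2}n).\tag{13}$$

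**Inside the window.** For $t\in[t',t'']$, first run $f_t$ and list the pairs with $f_e\ge\log^{-2}n$. There are at most $k\log^2n$ of them. Start from their endpoints. In each of $D+1$ rounds, list all marked pairs touching a node reached so far, with a cap of $n^{(b+3\eta)(D+1)}$ pairs. *Accept* if there is no overflow and the listed marked pairs contain a heavy motif. Set $g_t=f_t$ on acceptance and $g_t=0$ otherwise. The extra bandwidth is at most $n^{b-\gamma}$ for some fixed $\gamma\in(0,b)$.

By a Chernoff bound, all marked degrees are at most $3n^{b+2\eta}$, except with probability $n^{-\omega(1)}$. On this event there is no overflow. We have
$$\mathcal L_t(f)-\mathcal L_t(g)=\mathbb E\Big[\mathbf 1\{\text{reject}\}\big(\tfrac12\|f_t\|^2-\langle f_t,A\rangle\big)\Big].$$

Suppose that $A$ is heavy, all its edges are marked, and there is no overflow. If some $e\in A$ has $f_e\ge\log^{-2}n$, the exploration finds all of $A$ and accepts. Rejection therefore implies $\langle f_t,A\rangle\le k\log^{-2}n$. So heavy motifs contribute at least $-O(\log^{-2}n)$.

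For light motifs, acceptance has probability $O(n^{-c})$ by (12), and the expected inner product is $O(n^{-c})$ by (11). Hence (13) also holds inside the window.

**After the window.** For $t>t''$, divide $[(1-\eta/4)t,\,2t]$ into $O(n\log n)$ cells of length at most $1/n$. Define a law $Q'$ by choosing a cell with probability proportional to its $Q$-mass, and then sampling from $P$ conditioned on that cell. The ratio $dQ/dP$ varies by a factor of at most $e^{1/n}$ on a cell, so $\mathrm{TV}(Q,Q')\lesssim n^{-c}$.

Under the channel $(P,Q')$, the posterior mean depends only on the marked pairs and their cells. Let $g_t$ list this information, with a cap of $n^{1+b-\eta/4}$ pairs, and output that posterior mean. It outputs $0$ on overflow or if the posterior is undefined. Its bandwidth is at most $B$. Overflow has probability $O(n^{-\eta/4})$ by Markov's inequality.

The loss is bounded, and the two channels give joint laws within $O(n^{-c})$. Hence $\mathcal L_t(g)\le\mathcal L_t(f^*)+O(n^{-c})$, and
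$$\mathcal L_t(f)-\mathcal L_t(g)\ge\frac w2\,\mathbb E^{\mathrm L}\|f_t-f_t^*\|^2-O(n^{-c}).\tag{14}$$

**Comparison with the light process.** Let $f^{\mathrm L}$ be the posterior mean for $\mu^{\mathrm L}$. For $t\le t''$, (11) gives
$$\mathbb E^{\mathrm L}\|f_t^{\mathrm L}\|^2=\mathbb E^{\mathrm L}\langle f_t^{\mathrm L},A\rangle\lesssim n^{-c}.$$
For $t>t''$, we have $\|f_t^*-f_t^{\mathrm L}\|^2\le2k\Pr(\text{heavy}\mid Y_t)$. The observation at $t''$ can be simulated from that at $t$ by rescaling and adding noise. So (12) gives $\mathrm{TV}(q_t^{\mathrm L},q_t^{\mathrm H})\ge1-O(n^{-c})$. By (1), $\mathbb E^{\mathrm L}\|f_t^*-f_t^{\mathrm L}\|^2\lesssim n^{-c}$.

Combine these bounds with (13) and (14), and integrate:
$$\frac12\int_0^T\mathbb E^{\mathrm L}\|f_t-f_t^{\mathrm L}\|^2dt\le\frac2w\big(\mathcal L(f)-\mathcal L(g)\big)+O(1/\log n).\tag{15}$$
The process $tA+W_t$ with $A\sim\mu^{\mathrm L}$ has drift $f^{\mathrm L}$ in its own filtration. Both drifts are bounded. By Girsanov's theorem, the left side of (15) is the KL divergence from that process to the sampler. Thresholding $(TA+W_T)/T$ recovers $A$, except with probability at most $n^2e^{-T/8}=1/n$.

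**Choice of budget.** Let $V(B)$ be the infimum of the loss over models in $\mathcal F_B$, and let $\Delta=\lceil n^{b-\gamma}\rceil$. If $f$ is $\varepsilon$-trained, then
$$\mathcal L(f)-\mathcal L(g)\le\varepsilon+V(B)-V(B+\Delta).$$
The function $V$ is nonincreasing, with values in $[0,kT/2]$. The differences $V(B)-V(B+\Delta)$, summed over integers $B\in[n^b,2n^b]$, therefore total at most $\Delta kT/2$. All but an $O(n^{-\gamma}\log^2n)$ fraction of them are at most $1/\log n$. For these budgets, (15) and Pinsker's inequality prove the theorem. ∎

## Appendix D. Pair Networks

We prove Proposition 4.5. Label the nodes of each motif $G$ by $1,\dots,v(G)$. Take $J=\lceil\log^8n\rceil$ independent uniform colorings $c_j:[n]\to[k]$. By Chernoff and union bounds, we can fix them so that
$$\frac{k^{v(G)}}J\,\#\{j:\ c_j(\phi(i))=i\text{ for all }i\}\in[1-\log^{-3}n,\ 1+\log^{-3}n]$$
for every motif $G$ and every injection $\phi:[v(G)]\to[n]$.

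Multiply the prior weight of $(G,\phi)$ by this quantity, and let $g$ be the resulting posterior mean. Then $g(Y)\in\mathcal K$ and $\|g-f^*\|_1\lesssim\log^{-3}n$ for every $Y$. By (3) and (4), $\mathcal L(g)-\mathcal L(f^*)\lesssim1/\log n$.

It remains to compute $g$. Put $R_{uv}=(dQ/dP)(Y_{uv})$. The numerator of $g_{uv}$ is a nonnegative linear combination, over $G$, $j$ and ordered edges $(i_1,i_2)$ of $G$, of
$$\sum_{\phi:\ \phi(i_1)=u,\ \phi(i_2)=v}\ \prod_i\mathbf 1\{c_j(\phi(i))=i\}\prod_{\{i,i'\}\in G}R_{\phi(i)\phi(i')}.$$
The sum may range over all maps $\phi$, since the indicators force injectivity.

Complete $G$ to a 2-tree, giving each added edge the all-ones matrix. A 2-tree with at least three nodes has a degree-two node outside any prescribed edge, and deleting it leaves a 2-tree. Summing over the image of that node is a matrix product. The result is multiplied entrywise into the matrix on the edge between its two neighbors. After at most $k$ such steps only $(i_1,i_2)$ remains.

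The denominator is obtained by summing entries, using products with the all-ones matrix, and adding the weight of the empty motif. The construction uses $O(1)$ layers and $O(J)$ channels.

All operations are sums, products or quotients of nonnegative numbers, and all nonzero values lie in $[n^{-O(1)},n^{O(1)}]$. Floating-point numbers with $O(\log n)$ bits therefore give relative error $O(1/n)$. Shrinking the output by a factor $1-O(1/n)$ keeps it in $\mathcal K$ and preserves the loss bound. Every $\varepsilon$-trained model thus has excess loss at most $\varepsilon+O(1/\log n)$. Equation (3) and Pinsker's inequality complete the proof. ∎
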